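# Distributed Quantization of a Brownian Field at Finite Block Length: Codes, Lower Bounds, and a 4/5 Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors on the unit interval observe $N$ independent paths of a standard Brownian motion. Each maps its $N$ samples to a fixed-length message without hearing from the others, and a central decoder estimates the paths. Let $D_N(R)$ be the least mean-squared error at a total rate of $R$ nats per path. We prove that, for all $N\ge1$ and $R\ge CN^2$,
$$D_N(R)=\frac1{4R}\left(1+\Theta\Big(\big(\tfrac{\ln 2N}{N}\big)^{4/5}\Big)\right),$$
with absolute constants. The lower bound holds for any number and placement of sensors and for arbitrary encoders. The upper bound comes from a random code that is decoded jointly along the network. We also show that, for large $N$ and the same range of rates, equally spaced sensors with equal alphabets can attain this order only if each message has $\Theta(N^{4/5}\ln^{1/5}N)$ nats.

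## I. Introduction

### A. Dense Networks of Finite-Dimensional Quantizers

Servetto [1] studies a network in which many sensors sample a Brownian field and compress their samples separately. Each sensor applies a lattice-based Wyner-Ziv quantizer to a block of $N$ samples, and the reconstruction at one location is the side information for the next. For a single link, the analysis in [1] arrives at a loss factor $2\pi eG_N=1+O(\ln N/N)$, where $G_N$ is the coefficient of quantization. For the network, it argues that decoding errors do little harm and recommends using very many nodes.

We ask how far any code of block length $N$ can improve on this architecture. Two effects compete. Sparse sensors leave parts of the field unobserved. Dense sensors send short messages, and a quantizer wastes a larger fraction of a short message than of a long one. We show that no code escapes both effects, and we find the order of the resulting loss.

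### B. Problem Statement and Results

Let $(X_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^N$ with $X_0=0$. The index $t$ is a location, and the coordinates are $N$ snapshots of the field. A *code* consists of locations $0<t_1<\dots<t_n\le1$ and measurable maps $f_i:\mathbb R^N\to\{1,\dots,m_i\}$. Write $M_i=f_i(X_{t_i})$ and $M=(M_1,\dots,M_n)$. The rate and distortion are
$$R=\frac1N\sum_i\ln m_i,\qquad D=\frac1N\int_0^1E\big|X_t-E[X_t|M]\big|^2dt .$$
Let $D_N(R)$ be the infimum of $D$ over codes of rate at most $R$. Randomizing the maps $f_i$ does not help, since the best realization can be fixed.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $N_0$ is a sufficiently large absolute integer, and
$$\varepsilon_N=\Big(\frac{\ln 2N}{N}\Big)^{4/5}.$$

**Theorem 1.** *For all $N\ge1$ and $R\ge CN^2$,*
$$1+c\,\varepsilon_N\;\le\;4R\,D_N(R)\;\le\;1+C\,\varepsilon_N .$$

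The sensors in [1] are equally spaced and have equal rates. For such codes we can say how the loss depends on the length of a message.

**Theorem 2.** *Let $N\ge N_0$. Consider a code with $t_i=i/n$, $m_i=m$ and rate $R\ge4$, and put $\rho=\ln m+N^{2/5}$. Then*
$$4RD-1\;\ge\;c\left[\min\Big\{1,\frac{\ln m}N\Big\}^4+\frac{\ln\big(1+\sqrt{\rho N^{-3/5}}\big)}{\rho}\right]-\frac{2+\ln 4R}{4R}.$$

### C. Related Work

*1) Centralized coding.* Berger [2] found the distortion-rate function of the Wiener process, which in our units is asymptotic to $2/(\pi^2R)$. By Luschgy and Pagès [3], block length one already attains this asymptote. Kipnis, Goldsmith and Eldar [4] determined the effect of sampling before centralized compression. Theorem 1 shows that separate encoders behave differently: every finite block length costs a factor that stays away from one as $R\to\infty$.

*2) Dense sensor networks.* Marco and Neuhoff [5] showed that the joint entropy of identically scalar-quantized samples diverges as the sampling becomes dense. Kashyap, Lastras-Montaño, Xia and Liu [6] showed that the sum rate can instead be kept bounded. Neuhoff and Pradhan [7] evaluated the dense limit of Berger-Tung coding with Gaussian test channels, which for the Brownian spectrum corresponds to the leading term $1/(4R)$.

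These are the closest earlier works. Their Berger-Tung bounds let the block length tend to infinity first, and the converses for Gaussian multiterminal coding in [8], [9] also concern unlimited block length. Our subject is the second term in Theorem 1, whose order, to our knowledge, has not been determined before.

*3) Quantizers of finite dimension.* Nested lattice codes for a single Wyner-Ziv link are analyzed in [10], [11]. Kumar, Ishwar and Ramchandran [12] trade sensor precision against density for bandlimited fields.

*4) Tools.* Our encoders use the Poisson representation of Li and El Gamal [13], which Li and Anantharam [14] applied to distributed coding. Describing the endpoints of long segments separately is Berger's device [2]. Resolving ambiguities scale by scale is also a known idea; see Cai and Wei [15].

Identities linking Shannon and Fisher information along a diffusion go back to Mayer-Wolf and Zakai [16]. Reading a log-Sobolev deficit as the variance of a drift follows Eldan, Lehec and Shenfeld [17]. We also use the inequalities of Stam [18], Blachman [19] and Borell [20].

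### D. Main Contributions and Organization of the Paper

- Section II constructs codes that exceed the Gaussian test-channel rate by $O(\ln N)$ nats per sensor on average, on arbitrarily long networks.
- Section III proves the matching lower bound, including its logarithm.
- Section IV proves Theorem 2 and applies the results to the network of [1].

Section V concludes. Two estimates are proved in the Appendix.

## II. Design of the Codes

By Brownian scaling we may work on an interval $[0,T]$. An average squared error $d$ per coordinate on $[0,T]$ corresponds to $D=d/T$.

### A. A Scalar Code That Limits Error Propagation

**Lemma 1.** *Let $A_0=0,A_1,\dots,A_{k_0}$ be a random walk with standard normal steps, and let $0<\gamma\le\frac12$. The $A_k$ can be encoded separately, with at most $Ck_0\ln(1/\gamma)$ nats in total, so that $E(A_k-\hat A_k)^2\le\gamma^2$ for every $k$.*

*Proof.* Let $Q_k$ be the integer nearest to $A_k/\gamma$, and let $q=\lceil C/\gamma^2\rceil$. If $2^j$ is the largest power of two dividing $k$, sensor $k$ sends $Q_k$ modulo $4^jq$. The exponents $j$ sum to at most $k_0$, so the total length is at most $k_0\ln(4q)$.

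The index $k-2^j$ is zero or divisible by $2^{j+1}$. The decoder therefore knows $d_k=Q_k-Q_{k-2^j}$ modulo $4^jq$. Let $\hat d_k$ be a residue of least absolute value. Then
$$|\hat d_k-d_k|\le2|d_k|\,1\{|d_k|\ge4^jq/2\}\le \frac{4d_k^2}{4^jq}.$$
Since $\|d_k^2\|_{L^2}=O(2^j/\gamma^2)$, this error has $L^2$ norm at most $2^{-j-2}$ when the constant in $q$ is large enough.

By binary expansion, $Q_k$ is a sum of such differences, with at most one for each $j$. It is thus recovered with $L^2$ error at most $\frac12$. Take $\hat A_k=\gamma\hat Q_k$. ∎

With $\gamma=\frac12$ and linear interpolation, Lemma 1 gives $D_N(R)\le D_1(R)\le C/R$ for $R\ge C$. This proves the upper bound in Theorem 1 for $N<N_0$. For the rest of this section, $N\ge N_0$.

### B. Definitions

Put
$$\kappa=\Big(\frac{\ln2N}N\Big)^{1/5},\qquad \nu=\lceil N/\kappa\rceil\le N^2,\qquad L=(\nu+1)\kappa\in[N,2N].$$
We place a sensor at each multiple of $\kappa$. Those at multiples of $L$ are *anchors*. They use Lemma 1 in each coordinate, with root-mean-square error at most $N^{-8}$, at an average cost of $O(N\ln N)$ nats per anchor.

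Consider one segment between anchors. Number its inner sensors $1,\dots,\nu$ and call their samples $X^{(i)}$. Until Section II-E, we condition on the two anchor values and suppose that the decoder knows them.

Let $P_\pm=2\pm\kappa/2$ and $a=1/P_--1/P_+$, so that $\kappa/4\le a\le\kappa/3$. The code will simulate the test channels
$$U_i=X^{(i)}+Z_i,$$
where the $Z_i$ are independent of each other and of $X$, with the density $\varphi$ of $\mathcal N(0,a^{-1}I)$. The nominal message length is
$$B=\frac N2\ln(1+aP_+)=\frac N2\ln\frac{P_+}{P_-}=\frac{N\kappa}4\Big(1+\frac{\kappa^2}{48}+O(\kappa^4)\Big).\tag{1}$$

By the Markov property, the precision (inverse variance) of a coordinate of $X_t$, given some of the $U_i$, is $1/v_{\rm left}+1/v_{\rm right}$. Each $v$ follows the Kalman recursion: it starts from $0$ at its anchor, grows at unit speed, and is replaced by $(1/v+a)^{-1}$ at each observed sensor. The conditional mean is a convex combination, with fixed weights, of the anchors and the observed $U_i$.

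If every sensor is observed, then $v\le P_+$ just before a sensor and $v\le P_-$ just after it. At distance $s$ into a gap, the conditional variance is therefore at most
$$\frac{(P_-+s)(P_-+\kappa-s)}{2P_-+\kappa}=1-\frac{(s-\kappa/2)^2}4 ,\qquad\text{with average }\ 1-\frac{\kappa^2}{48}.\tag{2}$$
The terms in $\kappa^2$ cancel in the product of (1) and (2).

### C. Encoding/Decoding Algorithms

Let $\delta=1000\ln N$ and $m=\lceil e^{B+2\delta}\rceil$. The codebooks of the inner sensors are independent Poisson processes of unit intensity on $\mathbb R^N\times(0,\infty)$. Every point carries an independent uniform label in $\{1,\dots,m\}$.

*Encoding.* Sensor $i$ selects the point $(U_i,W_i)$ that minimizes $w/\varphi(u-X^{(i)})$. It sends the label of this point and the integer $k_i=\lceil\ln W_i\rceil$, truncated to $[-N^2,N^2]$. The message has $B+O(\ln N)$ nats.

The Poisson mapping theorem gives the following properties [13].

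- The pair $(X,U)$ has the test-channel law above.
- The variables $E_i=W_i/\varphi(Z_i)$ are standard exponentials, independent of each other and of $(X,U)$.
- Given $X$ and the selected points, the remaining points form independent Poisson processes of intensity at most one.

*Decoding.* The candidates for sensor $i$ are the points of its codebook with the received label and with $w\le e^{k_i}$. The decoder outputs the tuple of candidates that maximizes $p(u_1,\dots,u_\nu)$, the Gaussian density of $U$ given the anchors.

### D. Probability of a Decoding Error

For nonempty $S\subseteq\{1,\dots,\nu\}$, define
$$\imath_S=\ln\frac{\prod_{i\in S}\varphi(Z_i)}{p(U_S|U_{S^c})},\qquad I_S=E\,\imath_S .$$
Let $r(S)$ be the number of maximal runs of consecutive integers in $S$. Appendix A proves the following.

**Lemma 2.** $I_S\le B\big(|S|-r(S)/64\big)$.

Given $U_{S^c}$, the variable $\imath_S$ is the information density of a Gaussian pair. If the canonical correlations of this pair are $\sigma_k$, then $I_S=-\frac12\sum\ln(1-\sigma_k^2)$. Moreover, $\imath_S-I_S$ has the law of $\sum\sigma_k\xi_k\xi_k'$, with independent standard normal factors. Hence, for $0\le\theta\le1$,
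$$Ee^{\theta(\imath_S-I_S)}=\prod_k(1-\theta^2\sigma_k^2)^{-1/2}\le e^{\theta^2I_S}.$$
Chernoff's bound with $\theta=\delta/B$, together with Lemma 2, gives
$$P\big(\imath_S>|S|(B+\delta)\big)\le\exp\Big(\theta^2|S|B-\theta|S|\delta-\frac{\theta B\,r(S)}{64}\Big)=e^{-\delta r(S)/64}.$$

At most $N^{4r}$ sets have $r$ runs. So, outside an event of probability $2N^{-11}$, we have $\imath_S\le|S|(B+\delta)$ for all $S$ at once. Outside a further event of probability $e^{-cN}$, all $E_i\le N$ and no $k_i$ is truncated.

Condition on $X$ and on selected points with these properties. The true tuple is then a tuple of candidates. The false candidates of sensor $i$ have intensity at most $eE_i\varphi(Z_i)/m$ in $\mathbb R^N$. The set $\{u_S:p(u_S,U_{S^c})\ge p(U)\}$ has volume at most $1/p(U_S|U_{S^c})$.

It follows that the expected number of tuples that are wrong exactly on $S$, and have density at least $p(U)$, is at most
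$$(eN/m)^{|S|}e^{\imath_S}\le(eNe^{-\delta})^{|S|}.$$
The sum over $S$ is $(1+eNe^{-\delta})^\nu-1\le N^{-10}$. Altogether, the decoder fails with probability at most $N^{-7}$, whatever the anchor values.

### E. Rate and Distortion Computation

The actual decoder uses estimated anchors, with errors $e_0$ and $e_1$. The estimates depend only on the anchor values, so they are independent of the Brownian bridges between anchors.

Replacing the true anchors by their estimates shifts the Gaussian law of the inner samples by at most $(|e_0|+|e_1|)/\sqrt\kappa$ in Mahalanobis distance, and hence in total variation. This quantity has mean at most $N^{-7}$. The inner encoders do not use the anchors, so the failure probability is at most $2N^{-7}$.

The decoder inserts its decoded values into the formula for the conditional mean. It then projects the result, in $L^2$ of the segment, onto the ball of radius $N^3$ about the linear interpolant $\Lambda$ of the estimated anchors. There are three cases.

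- *Decoding succeeds and $X$ is in the ball.* Projection does not increase the error, and the anchor errors move the estimate by at most $|e_0|+|e_1|$ at each point. By (2), this case contributes at most $NL(1-\kappa^2/48)+O(1)$.
- *Decoding fails and $X$ is in the ball.* This contributes at most $4N^6\cdot2N^{-7}$.
- *$X$ is outside the ball.* The error is at most $2\|X-\Lambda\|$. Now $X-\Lambda$ is the sum of a bridge, whose norm has fourth moment $O(N^6)$, and a linear term, whose norm has second moment $O(1)$. This case contributes $O(1)$.

The average squared error per coordinate is thus at most $1-\kappa^2/48+O(N^{-2})$. We fix codebooks that attain this value.

By (1), the average number of nats per segment is at most
$$\nu(B+C\ln N)+CN\ln N\le\frac{NL}4\Big(1+\frac{\kappa^2}{48}+C\kappa^4+\frac{C\ln N}{N\kappa}+\frac{C\ln N}L\Big).$$
The last three terms are $O(\varepsilon_N)$. We use as many segments as the budget $NR$ allows. For $R\ge N^2$, rounding down to a whole number of segments loses a fraction $O(1/N)$ of $T$. Since $D=d/T$,
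$$4RD\le\Big(1+\frac{\kappa^2}{48}+C\varepsilon_N\Big)\Big(1-\frac{\kappa^2}{48}+\frac C{N^2}\Big)\le1+C\varepsilon_N .$$
This is the upper bound in Theorem 1.

## III. Lower Bounds for Arbitrary Codes

Fix a code of rate at most $R$, where $R\ge4$, and rescale it to $[0,T]$ with $T=4R$. Write $M_{\le t}$, $M_{>t}$ and $M_K$ for the messages from the indicated sets of locations. The *load* of an interval is the sum of $\ln m_i$ over its sensors. The total load is at most $NT/4$. Put
$$d_t=\tfrac1NE\big|X_t-E[X_t|M]\big|^2,\qquad\text{so that}\qquad\int_0^Td_t\,dt=4RD\cdot T .$$

### A. Definitions and Standard Facts

For a random vector $X$ in $\mathbb R^N$, let $J(X|V)=E|\nabla_x\ln p(X|V)|^2$. Let $Z$ be standard normal and independent of everything else. We use the conditional forms of the Cramér-Rao inequality and of the inequalities of Stam and Blachman [18], [19]:
$$J(X|V)\cdot E|X-E[X|V]|^2\ge N^2,\tag{3}$$
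$$h(X|V)\ge\frac N2\ln\frac{2\pi eN}{J(X|V)},\tag{4}$$
$$\frac N{J(X+\sqrt r\,Z|V)}\ge\frac N{J(X|V)}+r.\tag{5}$$
We also use de Bruijn's identity, $\frac d{dr}h(X+\sqrt rZ|V)=\frac12J(X+\sqrt rZ|V)$.

Let $V$ be a collection of messages, and let $t$ be a location with no sensor. Then $P(V=v|X_t=x)$ is a Gaussian smoothing of a bounded function. The *score* of $V$ is the gradient in $x$ of the logarithm of this probability, evaluated at $(X_t,V)$. Its second moment $F_t(V)$ is finite.

The score has mean zero given $X_t$. Hence $J(X_t|V)=N/t+F_t(V)$, and $F_t$ is additive over collections that are independent given $X_t$. Deleting messages replaces the score by a conditional expectation, so it cannot increase $F_t$.

Let $b_t$ be the score of $M_{>t}$. Since $M_{\le t}$ and $M_{>t}$ are independent given $X_t$,
$$J_t:=J(X_t|M)=\alpha_t+\beta_t,\qquad \alpha_t=J(X_t|M_{\le t}),\quad\beta_t=E|b_t|^2 .$$

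We will also need de Bruijn's identity in the backward direction. Given $X_t$, draw $(Y_u)_{0\le u<t}$ independently of everything else, with the conditional law of $(X_{t-u})_{0\le u<t}$. Then $P(V=v|Y_u=y)$ solves the heat equation in $(u,y)$, and its score is $E[\text{score of }V\,|\,Y_u,V]$. The second moment $F_t^u(V)$ of this score is nonincreasing in $u$, and
$$H(V|Y_u)-H(V|X_t)=\tfrac12\int_0^uF_t^w(V)\,dw.\tag{6}$$
For $V=M_{>t}$, the triple $(Y_u,X_t,V)$ has the law of $(X_{t-u},X_t,V)$.

### B. A Local Measure of Inefficiency

Define the *defect*
$$\Delta_t=J_t+Nd_t-2N .$$
It is nonnegative by (3).

Between sensors, $H(M_{>t}|X_t)$ has derivative $-\beta_t/2$, by (6). Likewise,
$$h(X_t)+H(M_{\le t}|X_t)=h(X_t|M_{\le t})+H(M_{\le t})$$
has derivative $\alpha_t/2$. Both functions are continuous across a sensor, because $M_i$ is a function of $X_{t_i}$. In particular, for $s<s'$,
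$$\tfrac12\int_s^{s'}\beta_t\,dt=H(M_{>s}|X_s)-H(M_{>s'}|X_{s'}).\tag{7}$$

We conclude that $\int_1^T\beta_t\,dt\le2H(M)$ and $\int_1^T\alpha_t\,dt\le2H(M)+N\ln T$. Since $H(M)\le NT/4$,
$$\frac1{NT}\int_1^T\Delta_t\,dt\;\le\;4RD-1+\frac{2+\ln T}T.\tag{8}$$
Our task is to bound the left side from below.

Finally, let $g_t=h(X_t|M)-\frac N2\ln2\pi e$. We have
$$h(X_t|M)=h(X_t)+H(M_{\le t}|X_t)+H(M_{>t}|X_t)-H(M),$$
so $g$ is absolutely continuous on $[1,T]$. By (4) and the maximum entropy bound, $-\ln(J_t/N)\le2g_t/N\le\ln d_t$. By (3), $\Delta_t/N\ge x+1/x-2\ge\ln^2x$ for both $x=d_t$ and $x=J_t/N$. Therefore
$$\dot g_t=\tfrac12(\alpha_t-\beta_t),\qquad|g_t|\le\tfrac12\sqrt{N\Delta_t}.\tag{9}$$

### C. The Cost of an Uninformative Interval

**Lemma 3.** *Let $K=(s,s+\kappa]\subset[2,T-1]$ with $0<\kappa\le1$, and let $c_1=1/1440$. If $H(M_K|X_t+Z)\le c_1N\kappa$ for all $t\in K$, then $\int_K\Delta_t\,dt\ge cN\kappa^5$.*

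*Proof.* Put $r=\kappa/3$. Primes refer to the code with the sensors in $K$ deleted. For $t\in K$ and $Y=X_t+Z$,
$$c_1N\kappa\;\overset{(a)}\ge\;h(X_t|M',Y)-h(X_t|M,Y)\;\overset{(b)}\ge\;\frac N2\ln\frac{1+1/d_t}{1+J_t'/N},$$
where:

- (a) holds because the difference is $I(X_t;M_K|M',Y)\le H(M_K|Y)$;
- (b) uses (4) with $J(X_t|M',Y)=J'_t+N$, and the error $d_t/(1+d_t)$ per coordinate of a linear combination of $Y$ and $E[X_t|M]$.

Since $1+1/d_t\ge\max\{3-d_t,0\}$ and $e^{-x}\ge1-x$, we obtain
$$J'_t\ge N(2-d_t)-6c_1N\kappa=J_t-\Delta_t-Nr/80.\tag{10}$$
Also $\alpha'_t\le\alpha_t$ and $\beta'_t\le\beta_t$. With $\Gamma_t=\alpha'_t-\beta'_t$, it follows that
$$|2\dot g_t-\Gamma_t|\le J_t-J_t'\le\Delta_t+Nr/80.\tag{11}$$

The primed code has no sensor in $K$. For $t,t+r\in K$, inequality (5) therefore gives
$$\alpha'_{t+r}\le\frac{\alpha'_t}{1+r\alpha'_t/N},\qquad\beta'_t\le\frac{\beta'_{t+r}}{1+r\beta'_{t+r}/N}.$$
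For the second of these, write $X_t=qX_{t+r}+\sqrt{rq}\,Z$ with $q=t/(t+r)$, and use $J(X_t|M'_{>t})=N/t+\beta'_t$. With the increasing function $f(x)=rx^2/(1+rx)$, we get
$$\Gamma_t-\Gamma_{t+r}\ge Nf(\alpha'_t/N)+Nf(\beta'_t/N)\ge0.$$

If $\Delta_t\le N/20$, then $d_t\le5/4$, and (10) gives $J'_t\ge N/2$. In that case $\Gamma_t-\Gamma_{t+r}\ge Nf(1/4)\ge Nr/20$. In all cases, then, $\Gamma_t-\Gamma_{t+r}\ge Nr/20-\Delta_t$. By (11),
$$2(\dot g_t-\dot g_{t+r})\ge Nr/40-2\Delta_t-\Delta_{t+r}.$$

Let $\mathcal D=\int_K\Delta_t\,dt$. Integrate over $t\in[x,x+r]$, and then over $x\in[s,s+r]$. Using (9) and the Cauchy-Schwarz inequality,
$$\frac{Nr^3}{40}-2r\mathcal D\le4\int_K|g_t|\,dt\le2\sqrt{3Nr\mathcal D}.$$
This forces $\mathcal D\ge cNr^5$. ∎

### D. The Cost of Deterministic Encoding

Let $W=(s,s+\tau]\subset[\frac32,T]$ with $\tau\le\frac14$, and define
$$\iota_W=-\ln P(M_W|X_s,X_{s+\tau}),$$
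where the probability is evaluated at the realized messages.

**Lemma 4.** $\displaystyle c\,E\ln(1+\iota_W)\le\int_W\Delta_t\,dt+2N\tau^2$.

*Proof.* We first show that a small defect makes $b_t$ predictable from $X_s$ and the messages. Fix $t\in W$ and $u\le2\tau$, so that $t-u\ge1$. Given $M$, the vector $Y_u$ can be estimated with error at most $d_t+u$ per coordinate. By (3),
$$\frac N{t-u}+F_t^u(M)\ge\frac N{d_t+u}\ge N(2-d_t-u).$$
Hence $F_t(M)-F_t^u(M)\le\Delta_t+2Nu$.

Using (6), define
$$\mathcal E(V)=\int_0^{2\tau}\big(F_t(V)-F_t^u(V)\big)du=2\tau F_t(V)+2H(V|X_t)-2H(V|Y_{2\tau})\ge0 .$$
The first two terms on the right are additive over the pair $(M_{\le t},M_{>t})$, and the last entropy is subadditive. Therefore
$$\mathcal E(M_{>t})\le\mathcal E(M)\le2\tau\Delta_t+4N\tau^2 .$$
By monotonicity in $u$, the left side is at least $\tau\big(\beta_t-F_t^{t-s}(M_{>t})\big)$. With $\bar b_t=E[b_t|X_s,M_{>s}]$, we obtain
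$$E|\bar b_t|^2\ge E\big|E[b_t|X_s,M_{>t}]\big|^2\ge\beta_t-2\Delta_t-4N\tau.\tag{12}$$

Next we bound $\bar b$ from above. Given $X_s$ and $M_{>s}$, the process $X$ is a Doob transform of Brownian motion, with drift $b_t$. Its conditional mean thus has derivative $\bar b_t$.

On $W$, decompose $X_t-X_s$ into the linear part $(t-s)\xi/\tau$, where $\xi=X_{s+\tau}-X_s$, and a Brownian bridge $X^{\rm br}$. These parts are orthogonal for the Cameron-Martin norm $\|f\|^2=\int_W|\dot f|^2$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Define $\lambda(\iota)=\phi(x)/\bar\Phi(x)$, where $\bar\Phi(x)=e^{-\iota}$, and $\lambda(0)=0$. This is the largest conditional mean that a standard normal variable can have on an event of probability $e^{-\iota}$. Then
$$\begin{aligned}
\tfrac12\int_WE|\bar b_t|^2dt&=\tfrac1{2\tau}E\big|E[\xi|X_s,M_{>s}]\big|^2+\tfrac12E\big\|E[X^{\rm br}|X_s,M_{>s}]\big\|^2\\
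&\overset{(a)}\le I(\xi;M_{>s}|X_s)+\tfrac12E\big\|E[X^{\rm br}|X_s,X_{s+\tau},M_{>s}]\big\|^2\\
&\overset{(b)}\le I(\xi;M_{>s}|X_s)+\tfrac12E\lambda(\iota_W)^2\\
&\overset{(c)}=\tfrac12\int_W\beta_t\,dt-E\big[\iota_W-\tfrac12\lambda(\iota_W)^2\big],
\end{aligned}$$
where:

- (a) uses Jensen's inequality, and the fact that a law with mean $\mu$ has relative entropy at least $|\mu|^2/(2\tau)$ with respect to $\mathcal N(0,\tau I)$;
- (b) holds because, given the endpoints, the messages condition the bridge on an event of probability $e^{-\iota_W}$, and the norm of its mean is the supremum of the conditional means of linear functionals with unit prior variance;
- (c) follows from (7) and $H(M_{>s}|X_s,X_{s+\tau})=E\iota_W+H(M_{>s+\tau}|X_{s+\tau})$.

Combining this with (12),
$$E\big[\iota_W-\tfrac12\lambda(\iota_W)^2\big]\le\int_W\Delta_t\,dt+2N\tau^2.$$

It remains to check that $\iota-\frac12\lambda(\iota)^2\ge c\ln(1+\iota)$. The left side is the relative entropy, with respect to $\mathcal N(\lambda,1)$, of a standard normal conditioned to exceed $x$. So it is positive and continuous for $\iota>0$. As $\iota\to0$, it is $\iota-O(\iota^2\ln(1/\iota))$. As $\iota\to\infty$, it is $\frac12\ln\iota+O(1)$, because $\iota=x^2/2+\ln(\sqrt{2\pi}\lambda)$ and $x\le\lambda\le x+1/x$. ∎

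To use Lemma 4, we need to know that messages which are uncertain given a coarse observation remain somewhat uncertain given the endpoints of $W$. Appendix B proves this.

**Lemma 5.** *Let $V$ consist of the messages from the middle third of $W$, and let $\rho$ be the load of that third. Let $Y=X_{t_0}+Z$, where $t_0$ is within distance $1$ of the left end of that third. If $\eta=H(V|Y)\ge2$, then*
$$E\ln(1+\iota_W)\ge c\,(\eta/\rho)^2\ln\big(1+\sqrt{\tau\eta}\big).$$

### E. Combining the Two Costs

Let $N\ge N_0$ and $N^{-1/5}\le\kappa\le1$. Cut $[2,T-1]$ into consecutive *windows* of length $\kappa$, discarding any remainder. Since the total load is at most $NT/4$, at least $T/(2\kappa)$ windows have load at most $N\kappa$. We keep only these.

Cut each window into $\lceil\kappa N^{3/5}\rceil$ equal *cells*, and call their length $\tau/3$. Thus $N^{-3/5}\le\tau\le3N^{-3/5}$. Let $\rho>0$ be any upper bound on the loads of these cells.

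Consider a window $K$ to which Lemma 3 does not apply. For some $t_0\in K$ and $Y=X_{t_0}+Z$, we then have $H(M_K|Y)>c_1N\kappa$. Let $\rho_j$ be the load of the $j$-th cell of $K$, and let $\eta_j\le\rho_j$ be the entropy of its messages given $Y$. Call the cell *good* if
$$\eta_j\ge\frac{c_1}4\Big(\rho_j+\frac{N\tau}3\Big).$$
The right sides sum to at most $c_1N\kappa/2$, while $\sum_j\eta_j>c_1N\kappa$. Hence
$$\sum_{j\text{ good}}\eta_j\ge c_1N\kappa/2.\tag{13}$$

Let $W_j$ be the interval whose middle third is the good cell $j$. Lemmas 4 and 5 give
$$\int_{W_j}\Delta_t\,dt\ge c\ln\big(1+\sqrt{\tau\eta_j}\big)-2N\tau^2.$$
Here $\tau\eta_j\ge cN\tau^2$ and $N\tau^2\le9N^{-1/5}$. Because of the square root, the first term is at least twice the second for $N\ge N_0$.

The function $\ln(1+\sqrt x)$ is concave and vanishes at zero. So $\ln(1+\sqrt{\tau\eta_j})\ge(\eta_j/\rho)\ln(1+\sqrt{\tau\rho})$, and (13) yields
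$$\sum_{j\text{ good}}\int_{W_j}\Delta_t\,dt\ge cN\kappa\,\frac{\ln(1+\sqrt{\tau\rho})}\rho .$$

Every window that we kept satisfies this bound or that of Lemma 3. No point lies in more than three of the intervals $W_j$, taken over all windows. Summing and using (8),
$$4RD-1+\frac{2+\ln T}T\;\ge\;c\min\left\{\kappa^4,\ \frac{\ln\big(1+\sqrt{\rho N^{-3/5}}\big)}\rho\right\}.\tag{14}$$

Now take $\kappa=(\ln2N/N)^{1/5}$ and $\rho=N\kappa$. The logarithm in (14) is at least $\frac1{10}\ln N$, so both entries of the minimum are at least $c\varepsilon_N$. For $R\ge N^2$, the term $(2+\ln T)/T$ is $O(N^{-2}\ln N)$ and can be absorbed. This proves the lower bound for $N\ge N_0$.

For $N<N_0$, applying a code to $N_0$ independent blocks shows that $D_N(R)\ge D_{N_0N}(R)$. Since $\varepsilon_{N_0N}\ge c\varepsilon_N$, the lower bound holds for $R\ge(N_0N)^2$. This completes the proof of Theorem 1. ∎

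### F. Some Intuitive Remarks

Informally, an ideal code leaves a Gaussian posterior of unit variance at every location, and the defect measures the departure from this ideal. Across a gap of length $\kappa$, the posterior variance must vary by about $\kappa^2$. The defect is quadratic in this variation, so the relative loss is $\kappa^4$.

At a sensor, the posterior is cut off at the boundary of a quantization cell. Its Fisher information is then too large at every small distance from the sensor, and this costs about $\ln N$ nats out of the $N\kappa$ sent. The balance $\kappa^4\approx\ln N/(N\kappa)$ gives the exponent $4/5$.

## IV. Applications in Sensor Networks

### A. Equally Spaced Sensors with Equal Rates

*Proof of Theorem 2.* After rescaling, the sensor spacing is $T/n=4\ln m/N$.

First use windows of length $\kappa=\min\{1,2\ln m/N\}$. Of any two consecutive windows, at least one contains no sensor, so Lemma 3 applies to it. By (8),
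$$4RD-1+\frac{2+\ln T}T\ge c\kappa^4 .$$

Next use (14) with $\kappa=1$. A cell has length at most $N^{-3/5}$, so its load is at most $\ln m+N^{2/5}=\rho$. The minimum in (14) is then its second entry. Averaging the two bounds proves the theorem. ∎

Suppose that $R\ge N^2$, $N\to\infty$ and $4RD=1+O(\varepsilon_N)$. The first term in Theorem 2 gives $\ln m=O(N^{4/5}\ln^{1/5}N)$. The second term decreases in $\rho$, so it forces $\rho\ge N^{7/10}$, and then $\rho=\Omega(\ln N/\varepsilon_N)$. Hence
$$\ln m=\Theta\big(N^{4/5}\ln^{1/5}N\big),\qquad n=\Theta\big(R\,(N/\ln N)^{1/5}\big).$$
This is a necessary condition. The code of Section II has a number of sensors of this order, but its anchors send longer messages than its other sensors.

### B. Networks with Vanishing Per-Node Throughput

With $n$ sources and links carrying $R_0$ nats per slot, the schedule in [1] delivers $R_0/(6\sqrt n)$ nats per snapshot from each source. The total rate is $R=R_0\sqrt n/6$. For fixed $N$ and $R_0$ and all large $n$, Theorem 1 shows that every code within this total has
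$$D\ge\frac{3\,(1+c\,\varepsilon_N)}{2R_0\sqrt n}.$$
If sensors may be placed and the total divided freely, the same expression with $C$ in place of $c$ is attained using only $O(\sqrt n)$ of them.

Suppose instead that all $n$ sources are active and use their full equal shares, with $R_0$ fixed. Then $N$ must be at least of order $\sqrt n$ for a message to hold one bit. As long as $N=O(n^{5/6})$, we have $\ln m=O(N^{2/5})$. Theorem 2 then gives $4RD-1=\Omega(N^{-1/2})$, which is of larger order than $\varepsilon_N$.

## V. Conclusions

For fixed-rate, non-communicating encoders and total rate $R\ge CN^2$, block length $N$ costs a relative excess distortion of order $(\ln2N/N)^{4/5}$ in the Brownian sensor network. In particular, no design of the quantizers or the decoder attains a loss factor $1+O(\ln N/N)$ over the limit $1/(4R)$.

Our constants are far from sharp, and we have not shown that $(4RD_N(R)-1)/\varepsilon_N$ converges. The proof of the lower bound uses fixed message lengths in Lemma 5, and the absence of interaction in Lemma 4. Whether entropy coding or communication between sensors changes the order of the loss remains open.

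## Appendix

### A. Proof of Lemma 2

Let $\ell=\lfloor1/\kappa\rfloor$. For $i\in S$, let $k_i^+$ and $k_i^-$ count the integers outside $S$ in $(i,i+\ell]$ and $[i-\ell,i)$, respectively. Integers outside $\{1,\dots,\nu\}$ are counted too. By the chain rule,
$$I_S=\sum_{i\in S}\frac N2\ln(1+av_i),$$
where $v_i$ is the variance of a coordinate of $X^{(i)}$ given the anchors, $U_{S^c}$ and $U_1,\dots,U_{i-1}$.

Fix $i$ and write $k=k_i^+$, so that $ak\le1$. We have $v_{\rm left}\le P_+$. For $k\ge1$ we claim that $v_{\rm right}\le1+1/(ak)\le2/(ak)$. If $i+\ell>\nu$, the right anchor is within distance $1$, which suffices. Otherwise, there are $k$ observations within distance $1$. By themselves they bring the variance down to at most $1/(ak)$, and since each update is 1-Lipschitz, the distance adds at most $1$.

For every $k\ge0$, therefore,
$$v_i\le\frac{P_+}{1+P_+ak/2}\le P_+\Big(1-\frac{ak}2\Big).$$
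By concavity of the logarithm, and since $aP_+\le1$,
$$\frac N2\ln(1+av_i)\le B-\frac N2\cdot\frac{aP_+}{1+aP_+}\cdot\frac{ak}2\le B\Big(1-\frac{ak}4\Big)\le B\Big(1-\frac{\kappa k}{16}\Big).$$

Averaging this bound with its mirror image gives $I_S\le B(|S|-\kappa\Pi/32)$. Here $\Pi=\sum_{i\in S}(k_i^++k_i^-)$ is the number of pairs of integers, at distance at most $\ell$, with exactly one member in $S$.

Let $i$ be the right end of a run. Each $j\in(i,i+\ell]$ yields such a pair, namely $(i,j)$ if $j\notin S$ and $(i+1,j)$ if $j\in S$. All these pairs are distinct. So $\Pi\ge\ell\,r(S)\ge r(S)/(2\kappa)$, and the lemma follows. ∎

### B. Proof of Lemma 5

We use Borell's theorem [20]. Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho<1$. If $P(G\in A)=\bar\Phi(x)$, then
$$P(G\in A,\ G'\in A)\le P(G_1>x,\ G_1'>x).$$
The same bound holds when the cross-covariance is diagonal with entries in $[0,\varrho]$. Indeed, the Hermite expansion of $1_A$ shows that the left side is nondecreasing in each entry.

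*1) The messages are often improbable given $Y$.* Let $\zeta=-\ln P(V|Y)$. Then $E\zeta=\eta$ and $P(\zeta>\rho+y)\le e^{-y}$. Since $\rho\ge\eta\ge2$, we have $E\zeta^2\le4\rho^2$. By the Paley-Zygmund inequality, the event $\Omega=\{\zeta\ge\eta/2\}$ has probability at least $\eta^2/(16\rho^2)$.

*2) The endpoints leave some variance in every direction.* Let $G$ be the vector of samples in the middle third of $W$, and let $\mathcal G=(Y,X_s,X_{s+\tau})$. We claim that
$$\operatorname{Cov}(G|\mathcal G)\succeq\theta\operatorname{Cov}(G|Y),\qquad\theta=\tau/72.\tag{15}$$

It suffices to treat one coordinate of $X$. A linear functional of $G$ has the form $\Psi=w_0X_s+\int_Ww\,dX$, where $w=w_0$ on the first third of $W$ and $w=0$ on the last. Estimating $\Psi$ by $w_0Y$ gives
$$\operatorname{Var}(\Psi|Y)\le4w_0^2+2\int_{\rm middle}w^2\le\frac{12}\tau\int_Ww^2 .$$
Since $w$ vanishes on a third of $W$,
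$$\operatorname{Var}(\Psi|X_s,X_{s+\tau})=\int_Ww^2-\frac1\tau\Big(\int_Ww\Big)^2\ge\frac13\int_Ww^2.$$

Given the endpoints, $Y$ is independent of $\Psi$ if $t_0\notin W$. Otherwise their squared correlation is at most $\frac12$, because $Y$ contains independent noise of unit variance. Conditioning on $Y$ thus removes at most half of the variance. This proves (15).

*3) Resampling changes the messages.* Let $G'$ be a conditionally independent copy of $G$ given $\mathcal G$, and let $V'$ be the messages it produces. Given $Y$, we whiten and rotate $G$ and $G'$ by the same affine map. By (15), their cross-covariance becomes diagonal with entries in $[0,1-\theta]$.

On $\Omega$, the realized value of $V$ has conditional probability $\bar\Phi(x)\le e^{-\eta/2}$. Since $\eta\ge2$, this implies $x\ge c\sqrt\eta$.

Let $z,z'$ be independent standard normals, and put $\sigma^2=2\theta-\theta^2$ and $v=\sigma x$. Given $z>x$, the variable $x(z-x)$ is stochastically dominated by a standard exponential. Also $\theta x^2\ge v^2/2$. Therefore
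$$P\big((1-\theta)z+\sigma z'>x\,\big|\,z>x\big)\le E\min\{1,e^{vz'-v^2/2}\}=2\bar\Phi(v/2)\le e^{-v/\sqrt{2\pi}}.$$
Write $p=P(V|\mathcal G)$. Applying Borell's theorem to each value of $V$, given $Y$, we obtain
$$E[p\,|\,\Omega]=P(V'=V\,|\,\Omega)\le e^{-c\sqrt{\tau\eta}}.$$

*4) Conclusion.* The function $\psi(p)=\ln(1+\ln(1/p))$ is nonnegative, decreasing and convex on $(0,1]$. By Jensen's inequality,
$$E\psi(p)\ge P(\Omega)\ln\big(1+c\sqrt{\tau\eta}\big)\ge c\,(\eta/\rho)^2\ln\big(1+\sqrt{\tau\eta}\big).$$
Finally, $p\,\psi(p)$ is concave, so removing $Y$ from the conditioning cannot decrease $E\psi(p)$. Neither can replacing $V$ by the larger collection $M_W$. These two changes turn $E\psi(p)$ into $E\ln(1+\iota_W)$. ∎
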